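# Quantum Kernels of Gapped Ground States via Single-Qubit Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum kernel method of Wu, Wu, Wang and Yuan recognizes phases of matter through the overlap of two ground states, which it measures with a swap test. For general states, replacing this test by separate measurements costs exponentially many copies. We prove that gapped ground states do not have this cost. We write the kernel as a least-squares problem and show that it suffices to minimize over few-body operators. For unique gapped ground states on a lattice, in any dimension and any phase, this gives the kernel to inverse-polynomial error in quasi-polynomial time. For gapped frustration-free systems with arbitrary connectivity, it gives any fixed accuracy in polynomial time. The algorithm uses only random single-qubit measurements and does not know the Hamiltonians. Consequently, a classical learner with measurement data reproduces the Quantum Kernel Alphatron on these systems, however non-local the order parameter is.

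## 1 Introduction

Machine learning has become a common tool for studying quantum phases, and some of its guarantees are now rigorous. Classical learners can predict local properties within a gapped phase [2, 3]. Using classical shadows [4], they can also classify phases that are separated by suitable functions of few-body marginals [2]. Global observables are harder, because the cost of estimating an observable from single-qubit shadows can grow exponentially with its support.

Wu, Wu, Wang and Yuan [1] proposed a quantum way around this obstacle. Their Quantum Kernel Alphatron (QKA) uses the kernel
$$Q(\boldsymbol a,\boldsymbol x)=|\langle\psi(\boldsymbol a)|\psi(\boldsymbol x)\rangle|^2,$$
where $\psi(\boldsymbol a)$ is the ground state of an $n$-qubit Hamiltonian $H(\boldsymbol a)$. The learned order parameter is a combination of projectors onto training states. It acts on all $n$ qubits, and swap tests evaluate it efficiently. The authors doubt that a classical learner with measurement records can handle such order parameters [1, Sec. 6]. Their reasoning does not use the fact that both arguments of the kernel are ground states. This suggests two questions: (1) can the ground-state kernel be computed efficiently from few-body correlations? and (2) does QKA need the swap test at all?

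The first question is about computation. A unique ground state is determined by its local marginals, but this gives no efficient way to find a global overlap. Nor does an energy measurement suffice. For a Hamiltonian $H$ with gap $\Delta$ and ground energy $E_0$, it gives the bound $Q\ge1-(\langle H\rangle-E_0)/\Delta$, which fixes $Q$ only when the bound is close to one.

In this paper, we answer both questions for gapped systems. We introduce upper bounds $Q_0\ge Q_1\ge\dots\ge Q_n=Q$, where $Q_k$ is a least-squares value determined by the $2k$-body marginals. On a lattice, we prove that $Q_k\le Q+\epsilon$ for $k=\operatorname{polylog}(n/\epsilon)$. We assume only that each Hamiltonian has a unique ground state and a constant gap. No area law, preparation circuit or gapped path between the states is needed. For frustration-free Hamiltonians, $k=\operatorname{poly}(1/\epsilon)$ suffices, independently of $n$ and without any geometry. It follows that QKA has no exponential advantage on gapped lattice systems over a classical learner with single-qubit measurement data.

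Sec. 2 defines the tasks, and Sec. 3 states the convergence theorems. Sec. 4 gives the algorithm. Sec. 5 tests the hypotheses on solvable examples, Sec. 6 discusses the consequences for learning, and Sec. 7 concludes. Related work and proofs are in the appendices.

## 2 Preliminaries

We first recall two earlier overlap problems and then define ours.

**Task 1** (Distributed inner product estimation [5, 6]). *Two parties hold copies of unknown states $\psi$ and $\phi$. Using only classical communication, estimate $Q=|\langle\psi|\phi\rangle|^2$.*

Anshu, Landau and Liu [5] proved that this takes $\Omega(2^{n/2})$ copies, even for a small constant error.

**Task 2** (Overlap of shallow circuits [7]). *Given shallow circuits that prepare $\psi$ and $\phi$, estimate $Q$ classically to additive error $\epsilon$.*

Quasi-polynomial algorithms were given in [8, 9]. Coudron et al. [10] recently achieved polynomial time at constant depth. General gapped ground states need not have shallow circuits, as topologically ordered states show.

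Throughout, $n\ge2$, $0<\epsilon\le1/2$ and $0<\Delta\le1$. Logarithms are natural. An operator is *$k$-body* if it is a linear combination of Pauli strings of weight at most $k$. The qubits of a string need not be near one another.

**Definition 1.** We consider two classes of Hamiltonians. In both, the ground state is unique and the gap is at least $\Delta$.

- **(L) Lattice.** The qubits form a set $\Lambda\subset\mathbb Z^D$ with the $\ell_\infty$ distance, and $H=\sum_{i\in\Lambda}h_i$. Each Hermitian term $h_i$ has norm at most $1$ and acts within distance $R$ of $i$.
- **(F) Frustration-free.** $H=\sum_iw_ih_i$ with $w_i>0$ and $0\le h_i\le I$. Each $h_i$ annihilates the ground state and acts on a nonempty set $X_i$ of at most $\kappa$ qubits. Every qubit $x$ satisfies $\sum_{i:\,x\in X_i}w_i\le1$.

The parameters $D,R,\kappa,\Delta$ are constants. Periodic lattices belong to (L) after folding. Class (F) allows expanders and all-to-all couplings, and contains parent Hamiltonians of all constant-depth circuit states.

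**Task 3** (Ground-state kernel estimation). *Let $\psi,\phi$ be the ground states of two unknown Hamiltonians, both in (L) on the same $\Lambda$ or both in (F). Given outcomes of random single-qubit Pauli measurements on copies of each state, estimate $Q$ to additive error $\epsilon$.*

## 3 Few-body formula for the kernel

### 3.1 Express the kernel by least squares

For an operator $W$, not necessarily Hermitian, define
$$J(W)=\|W\phi\|^2+\|(I-W)^\dagger\psi\|^2,\qquad Q_k=2\min_{W\ k\text{-body}}J(W).\tag{1}$$
For Hermitian $W$, the quantity $J(W)$ is the squared error of an order parameter that should read $1$ on $\psi$ and $0$ on $\phi$.

Let $\Pi_\phi$ project onto the subspace $\{A\phi: A\text{ is }k\text{-body}\}$, and define $\Pi_\psi$ similarly.

**Lemma 1.** *For any unit vectors $\psi,\phi$, we have $1=Q_0\ge Q_1\ge\dots\ge Q_n=Q$ and*
$$2Q\le\big(\|\Pi_\phi\psi\|^2+\|\Pi_\psi\phi\|^2\big)\,Q_k.\tag{2}$$

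*Proof.* For $k$-body $W$,
$$\langle\psi|\phi\rangle=\langle\Pi_\phi\psi|W\phi\rangle+\langle(I-W)^\dagger\psi|\Pi_\psi\phi\rangle.$$
Cauchy–Schwarz gives (2), and hence $Q_k\ge Q$. The choice $W=\frac12(I+|\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|)$ has $2J(W)=Q$. The best scalar is $W=I/2$. ∎

### 3.2 Convergence results

Our main results say that the sequence converges quickly for gapped ground states.

**Theorem 1.** *Let $\psi,\phi$ be the ground states of two Hamiltonians of class (L) on the same $\Lambda$. For some*
$$k=O\big(\log^{D^2+3D+1}(n/\epsilon)\big)$$
*depending only on $n,\epsilon,D,R,\Delta$, there is a $k$-body $W$ with $\|W\|\le n^k$ and $2J(W)\le Q+\epsilon$. In particular, $Q\le Q_k\le Q+\epsilon$.*

**Theorem 2.** *For two Hamiltonians of class (F), the same conclusion holds with*
$$k=(1/\epsilon)^{O(\kappa/\Delta)},$$
*independently of $n$. The two Hamiltonians may have different interaction graphs.*

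Both proofs build a few-body substitute for the projector $|\psi\rangle\langle\psi|$ that is adapted to $\phi$.

For Theorem 1, we split the time evolution into local gates that almost fix $\psi$. If these gates disturb $\phi$ substantially in total, they provide a few-body test that rejects $\phi$. Otherwise the evolution acts on $\phi$ like a few-body operator, and averaging over time produces the projector.

For Theorem 2, we use the gap of one Hamiltonian to control the fluctuations of the other, with no dependence on $n$. The details are in Appendix B.

**Corollary 1.** *In either theorem, if $Q>0$, some $k$-body operator $A$ satisfies $\|A\phi-\psi\|^2\le2\epsilon/Q$.*

*Proof.* By (2), $1-\|\Pi_\phi\psi\|^2\le2(1-Q/Q_k)\le2\epsilon/Q$. ∎

Thus two gapped lattice ground states with inverse-polynomial overlap are related by a $\operatorname{polylog}(n)$-body operator, up to inverse-polynomial error. The local reversibility theorem of Kuwahara, Arad, Amico and Vedral [11] gives $\widetilde O(\sqrt n)$ bodies for an arbitrary $\phi$ with this overlap. The improvement comes from using the gap of both Hamiltonians.

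## 4 Classical learning algorithm

### 4.1 Kernel estimation from measurement data

Write $W=\sum_Pv_PP$, where $P$ runs over Pauli strings of weight at most $k$. Add one coordinate $v_*=1$. Then $J(W)=v^\dagger Gv$, where
$$G_{**}=1,\qquad G_{*P}=G_{P*}=-\langle P\rangle_\psi,\qquad G_{PP'}=\langle PP'\rangle_\phi+\langle P'P\rangle_\psi.\tag{3}$$
The matrix $G$ has dimension $s\le(5n)^k$ for $k\ge1$.

> **Algorithm 1: Few-body kernel estimation**
>
> **Input:** measurement records for $\psi$ and $\phi$, level $k\ge1$, accuracy $\epsilon$.
>
> 1. Set $\gamma=\epsilon/(12n^{2k})$.
> 2. In each state, estimate every Pauli string of weight at most $2k$ to error $\gamma/(2s)$.
> 3. Insert the estimates in (3) to obtain a Hermitian matrix $\widehat G$.
> 4. **Return** $\widehat Q=\min\big\{1,\ 2/[(\widehat G+2\gamma I)^{-1}]_{**}\big\}$.

**Theorem 3.** *Algorithm 1 uses $n^{O(k)}\epsilon^{-2}\log(2/\delta)$ copies, and its running time is polynomial in this bound. For any pure states, $\widehat Q\ge Q$ with probability at least $1-\delta$. If the states and $k$ are as in Theorem 1 or 2, then on the same event*
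$$Q\le\widehat Q\le Q+2\epsilon.$$

Task 3 can therefore be solved in time $2^{\operatorname{polylog}(n/\epsilon)}$ for class (L) and $n^{\operatorname{poly}(1/\epsilon)}$ for class (F). The algorithm needs the constants of Definition 1 only to choose $k$. It does not use the positions of the qubits.

### 4.2 Simulating the Quantum Kernel Alphatron

Let $(\boldsymbol a_i,b_i)_{i=1}^N$ be training data with $b_i\in[0,1]$, and let $\mathcal Q$ be their kernel matrix. With the learning rate used in [1, Theorem 3], QKA computes
$$\alpha^1=0,\qquad\alpha^{t+1}=\alpha^t+\frac{b-\mathcal Q\alpha^t}{N},\qquad h^t(\boldsymbol x)=\sum_i\alpha^t_iQ(\boldsymbol a_i,\boldsymbol x).\tag{4}$$
It then selects one of $h^1,\dots,h^T$ by its error on $M$ further points.

**Theorem 4.** *Suppose the $N+M$ Hamiltonians all belong to (L) on the same $\Lambda$, or all belong to (F). Let $0<\zeta\le1$, and take $k$ from the corresponding theorem with $\epsilon=\zeta/(6T^2)$. From single-qubit measurements of the ground states, a classical algorithm computes every $h^t(\boldsymbol x)$, for $t\le T$ and all $N+M$ points, to error $\zeta$. It succeeds with probability at least $1-\delta$, using*
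$$n^{O(k)}\operatorname{poly}\big(N,M,T,1/\zeta,\log(2/\delta)\big)$$
*time and copies.*

*Remark (scope of Theorem 4).* The labels are arbitrary, so they may come from any non-local order parameter. The points may lie in different phases. Each state is measured separately, and its record is reused for every kernel entry.

## 5 Solvable examples

The following examples show that several features of the theorems are necessary.

First, **the level must grow at least logarithmically in $1/\epsilon$.** Take $n=2k+1$, $\psi=|0^n\rangle$ and $\phi=|+^n\rangle$. The projector $\Pi_\psi$ selects strings of weight at most $k$, so $\|\Pi_\psi\phi\|^2=1/2$. By symmetry, $\|\Pi_\phi\psi\|^2=1/2$. Equation (2) gives $Q_k-Q\ge Q=2^{-2k-1}$.

Second, **the operator must depend on both states.** Every basis state $|x\rangle$ is the unique ground state of a Hamiltonian $\sum_j\pm Z_j$. Suppose one $k$-body observable $\mathcal M$ satisfies
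$$\big|\langle x|\mathcal M|x\rangle-|\langle0^n|x\rangle|^2\big|\le1/3\quad\text{for all }x.$$
Then a polynomial of degree $k$ approximates NOR to error $1/3$. This requires $k=\Omega(\sqrt n)$ [12].

Third, **uniqueness cannot be dropped.** The orthogonal Ising ground states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$ have the same marginals on fewer than $n$ qubits. Hence $Q_k=1$ for $2k<n$, although $Q=0$. Our theorems apply to symmetry-broken phases, or phases with edge modes, when the degeneracy is lifted by a constant energy.

Finally, **an inverse-polynomial gap is not enough.** Let $n=2m$ with $m\ge2$, and set
$$\chi=\sum_{j=0}^m\chi_j|1^j0^{m-j}\rangle,\qquad\chi_0=\frac1{\sqrt2},\qquad\chi_j=\frac1{\sqrt{2m}}\quad(j\ge1).$$
The states $\psi=\chi\otimes|0^m\rangle$ and $\phi=|0^m\rangle\otimes\chi$ have $Q=1/4$. A $k$-body operator creates at most $k$ ones in an empty register, so both squared norms in (2) are at most $\frac12+\frac k{2m}$. Therefore
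$$Q_k\ge1/3\qquad\text{for all }k\le n/4.$$

To obtain a parent Hamiltonian for $\chi$, penalize each neighbouring pair $01$. For each $j$, add on qubits $j-1,j,j+1$ the projector onto $\chi_j|100\rangle-\chi_{j-1}|110\rangle$, omitting qubits beyond the ends. The span of the strings $1^j0^{m-j}$ is invariant, and its complement has energy at least $1$.

A vector $v=\sum_jf_j\chi_j|1^j0^{m-j}\rangle$ has energy at least $\frac1{4m}\sum_j|f_j-f_{j-1}|^2$. If $v\perp\chi$, then
$$\|v\|^2\le\sum_j\chi_j^2|f_j-f_0|^2\le\frac m2\sum_j|f_j-f_{j-1}|^2.$$
The gap is thus at least $1/(2m^2)$. So $\psi$ and $\phi$ are unique ground states of frustration-free chains with gap $\Omega(n^{-2})$.

## 6 The power of classical learners with quantum data

Ref. [1] classifies learners by whether the algorithm and the data are classical or quantum. Our results bear on this classification in three ways.

(1) *Classical algorithm with quantum data.* The classical strategy considered in [1] first learns an observable and then estimates it on the test state. The second example above confirms that a fixed few-body observable cannot replace the kernel. Algorithm 1 chooses $W$ after seeing the test state's record, so its output is a nonlinear function of the marginals. This is why Theorem 4 is consistent with the shadow lower bound quoted in [1].

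(2) *One measured state per phase.* Suppose a point is joined to a reference point by a known path in class (L) with a bounded number of linear pieces. Quasi-adiabatic continuation [13] gives a unitary $V$ that transports the ground state along this path. For a Pauli string $P$, constructing $V$ only from terms within distance $d$ of its support changes $V^\dagger PV$ by at most $\operatorname{poly}(n)e^{-c\sqrt d}$, for a constant $c>0$. With $d=\operatorname{polylog}(n/\epsilon)$, step 2 of Algorithm 1 can therefore use measurements of the reference state alone, still in quasi-polynomial time. If the reference is a known stabilizer state, no quantum data are needed.

(3) *Remaining quantum advantage.* The swap test has polynomial cost, so Theorem 4 leaves room for a quasi-polynomial advantage on gapped lattices. An exponential advantage over measurement data requires leaving class (L), for example through a closing gap or a degenerate ground space. The hardness statements in [1] assume no constant gap and do not conflict with this conclusion.

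## 7 Conclusion

We have shown that the overlap of two gapped ground states is approximated by a few-body least-squares problem. This removes the swap test from the kernel method of [1], at quasi-polynomial cost on lattices and at polynomial cost for fixed accuracy in frustration-free systems. It also solves Task 1 for these states using only single-qubit measurements.

The exponents are large, and we do not claim that the algorithm is practical at the proved values of $k$. We do not know whether the level can be independent of $n$ for frustrated Hamiltonians. Nor do we know whether $\operatorname{polylog}(1/\epsilon)$ suffices in Theorem 2.

## Appendix A. Comparison with earlier work

| Method | States | Input | Cost |
|---|---|---|---|
| Randomized measurements [5, 6] | Arbitrary | Copies | Exponential |
| Matrix product states [14] | Gapped, $D=1$ | Hamiltonians | Polynomial |
| Ref. [8] | Polylogarithmic-depth lattice circuits | Circuits | Quasi-polynomial |
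| Ref. [10] | Constant-depth circuits | Circuits | $\operatorname{poly}(n,1/\epsilon)$ |
| Theorems 1 and 3 | All of class (L) | Pauli measurements | $2^{\operatorname{polylog}(n/\epsilon)}$ |
| Theorems 2 and 3 | All of class (F) | Pauli measurements | $n^{\operatorname{poly}(1/\epsilon)}$ |

The algorithms of [10, 14] are faster on their narrower classes. For trivial lattice phases, a preparation circuit can first be learned from measurements [15]. Other measurement-based methods treat matrix product states and energy certificates [16], purities of chains that satisfy factorization conditions [17], and overlaps of states with low magic and entanglement [18]. For general gapped systems, Chebyshev filters as in [11] give level $O(\sqrt n\log(1/\epsilon))$ in (1). To our knowledge, no quasi-polynomial algorithm was known for class (L), and no polynomial-time approximation scheme for class (F).

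Several proof ingredients come from earlier work.

- Matrices of few-body moments are used in quantum subspace expansion [19].
- Filtering local terms so that they almost annihilate the ground state is due to Hastings and Kitaev [20]. Block decompositions of time evolution appear in [21].
- For shallow circuits, the principle that a large overlap forces few local deviations is used in [8–10]. Lemma 4 is an analogue of the Hamming-ball truncation of [9] for clustering states.
- The proof of Theorem 2 uses commutator counting as in [22] and moment estimates from a Poincaré inequality as in [23]. It balances a polynomial filter against an energy tail as in [11], and uses analytic continuation in time as in [24].

## Appendix B. Proofs of the theorems

### B.1 Filters

Call $W$ an *$\eta$-filter for $(\psi,\phi)$* if
$$\|W^\dagger\psi-\psi\|\le\eta,\qquad\|W\phi\|\le\sqrt Q+\eta.$$
We always take $0<\eta\le1/2$.

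**Lemma 2.** *If $W_1$ and $W_2$ are $\eta$-filters for $(\psi,\phi)$ and $(\phi,\psi)$, respectively, then $W=\frac12(I+W_1-W_2^\dagger)$ satisfies $2J(W)\le Q+8\eta$.*

*Proof.* Both $\|W\phi\|$ and $\|(I-W)^\dagger\psi\|$ are at most $\sqrt Q/2+\eta$. Hence $2J(W)\le(\sqrt Q+2\eta)^2\le Q+8\eta$. ∎

The hypotheses of Theorems 1 and 2 are symmetric in the two states. It therefore suffices to construct a $k$-body $\eta$-filter for $(\psi,\phi)$ of norm $n^{O(k)}$, with $\eta=\epsilon/8$. Enlarging $k$ by a constant factor then gives the stated norm bound.

We use one scalar function throughout. For $\omega>0$ and an integer $q\ge1$, let $\tau$ be the sum of $q$ independent uniform variables on $[-e/\omega,e/\omega]$. Put $g(y)=\mathbb Ee^{i\tau y}=\mathbb E\cos(\tau y)$. This is the $q$-th power of $\sin(ey/\omega)/(ey/\omega)$, so
$$|\tau|\le eq/\omega,\qquad g(0)=1,\qquad|g(y)|\le e^{-q}\quad\text{for }|y|\ge\omega.\tag{5}$$

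### B.2 Proof of Theorem 1

Constants in this subsection depend only on $D,R,\Delta$. Let $H$ be the Hamiltonian of $\psi$, and subtract $\langle h_i\rangle_\psi$ from each term. Then $H\psi=0$, $h_i\psi\perp\psi$, $\|h_i\|\le2$ and $\|H\|\le2n$. We use two standard facts.

*Lieb–Robinson bound* [25, 26]. Let $F_S=\sum_{i\in S}f_i$, where each Hermitian $f_i$ has norm at most $2$ and acts within distance $\rho\ge1$ of $i$. Let $A$ act within distance $\rho$ of a site $j$. If $S'\subseteq S$ contains every site of $S$ within distance $d$ of $j$, then
$$\big\|e^{itF_S}Ae^{-itF_S}-e^{itF_{S'}}Ae^{-itF_{S'}}\big\|\le n\|A\|\exp\Big(C\rho^D|t|-\frac d{2\rho}\Big).\tag{6}$$
The dependence on $\rho$ comes from the usual sum over chains. Each term overlaps $O(\rho^D)$ others, and each step moves a distance of at most $2\rho$.

*Exponential clustering* [26]. In the ground state of a Hamiltonian of class (L), operators whose supports are at distance $d>0$ satisfy
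$$|\langle AB\rangle-\langle A\rangle\langle B\rangle|\le Cn^2\|A\|\|B\|e^{-d/\xi}.$$
Applying this repeatedly to at most $n$ operators with supports at mutual distance at least $\ell$ gives
$$\Big|\Big\langle\prod_jO_j\Big\rangle-\prod_j\langle O_j\rangle\Big|\le Cn^3e^{-\ell/\xi}\prod_j\|O_j\|.\tag{7}$$

**Lemma 3** (Gates that almost fix the ground state). *There is a constant $C_1$ with the following property. Let $\lambda\ge\log(3n)$ and $\ell\ge C_1\lambda^{D+2}$ be integers. For $|t|\le e\lambda/\Delta$, there are unitaries $U_0,\dots,U_D$ with*
$$\|e^{itH}-U_D\cdots U_0\|\le e^{-\lambda}.$$
*Each layer $U_c$ is a product of at most $n$ unitary gates $u_j$, which depend continuously on $t$. They act on fixed sets of diameter $O(\ell)$ at mutual distance at least $\ell$, and satisfy*
$$\sum_j\|u_j\psi-\psi\|\le e^{-\lambda}.$$

*Proof.* Use (5) with $\omega=\Delta$ and $q$ a large constant multiple of $\lambda$. The operators $\bar h_i=\mathbb E\,e^{i\tau H}h_ie^{-i\tau H}$ sum to $H$, and
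$$\|\bar h_i\psi\|=\|g(H)h_i\psi\|\le2e^{-q}.$$
By (6), $\bar h_i$ is within $e^{-q}$ of a Hermitian $f_i$ of norm at most $2$, supported within distance $\rho=O(\lambda)$ of $i$. Thus, for every $S\subseteq\Lambda$,
$$\|e^{itH}-e^{itF_\Lambda}\|\le n|t|e^{-q},\qquad\|e^{\pm itF_S}\psi-\psi\|\le3n|t|e^{-q}.\tag{8}$$

For $c=0,\dots,D$, call a site *$c$-free* if none of its coordinates lies in $[5c\ell,5(c+1)\ell)$ modulo $5(D+1)\ell$. A site has only $D$ coordinates, so it is $c$-free for some $c$. Give it the least such colour. The $c$-free sites lie in cubes of side $5D\ell$, at mutual distance greater than $5\ell$. A *cell* of colour $c$ is the set of sites of that colour in one such cube, when this set is nonempty.

Let $S_c$ consist of the sites of colour less than $c$, and put
$$V_c=e^{itF_{S_{c+1}}}e^{-itF_{S_c}}.$$
Then $V_D\cdots V_0=e^{itF_\Lambda}$. For a cell $Y$ of colour $c$, let $Y^-$ consist of the sites of $S_c$ within distance $\ell$ of $Y$. Define
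$$u_Y=e^{itF_{Y^-\cup Y}}e^{-itF_{Y^-}},\qquad U_c=\prod_Yu_Y.$$
Each $u_Y$ acts within distance $\ell+\rho\le2\ell$ of $Y$, which gives the stated geometry. By (8),
$$\sum_Y\|u_Y\psi-\psi\|\le6n^2|t|e^{-q}.$$

Differentiation gives
$$\dot V_c=iV_c\sum_Ye^{itF_{S_c}}F_Ye^{-itF_{S_c}}.$$
The unitary $U_c$ obeys the same equation with $F_{Y^-}$ in place of $F_{S_c}$ in each summand. Both equal $I$ at $t=0$. Applying (6) to each $f_j$ and integrating, we obtain
$$\|V_c-U_c\|\le2n^2|t|\exp\Big(C\rho^D|t|-\frac\ell{2\rho}\Big).$$
Recall that $n\le e^\lambda$ and $|t|=O(\lambda)$. Choosing first $q/\lambda$ and then $C_1$ large enough gives both error bounds. ∎

**Lemma 4** (Truncating one layer). *There is a constant $C_2$ with the following property. Let $\chi$ be a unit vector satisfying (7). Let $a_1,\dots,a_m$, with $m\le n$, be contractions on sets at mutual distance at least $\ell$. For scalars $|c_j|\le1$, put*
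$$a_j(z)=c_jI+z(a_j-c_jI),\qquad A(z)=\prod_ja_j(z).$$
*Let $A^{(r)}$ be the sum of the coefficients of $z^0,\dots,z^r$ in $A(z)$. Suppose that $\lambda\ge1$, $r\ge40\lambda$, $\ell\ge C_2r\log n$, and*
$$\prod_j\|a_j(z)\chi\|^2\le e^{24\lambda}\quad\text{for }|z|=2.\tag{9}$$
*Then $\|A^{(r)}\|\le(3n)^r$ and $\|(A(1)-A^{(r)})\chi\|\le2^{-r/2}$.*

*Proof.* The operator $A^{(r)}$ is a sum of tensor products, each supported on at most $r$ of the sets. Their norms sum to at most
$$\sum_{j\le r}\binom mj2^j\le(1+2m)^r\le(3n)^r.$$
Put $E=A(1)-A^{(r)}$. Then $E^\dagger E$ is a sum of tensor products whose norms sum to at most $4(3n)^{2r}$.

Let $\sigma$ be the tensor product of the marginals of $\chi$ on the $m$ sets, and write $\|O\|_\sigma^2=\operatorname{tr}(\sigma O^\dagger O)$. By (7), for large enough $C_2$,
$$\big|\|E\chi\|^2-\|E\|_\sigma^2\big|\le4(3n)^{2r}Cn^3e^{-\ell/\xi}\le2^{-r-1}.\tag{10}$$
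On $|z|=2$, we have $\|A(z)\|_\sigma=\prod_j\|a_j(z)\chi\|\le e^{12\lambda}$. Cauchy's estimate bounds the $j$-th coefficient by $2^{-j}e^{12\lambda}$ in this seminorm. Summing over $j>r$ gives
$$\|E\|_\sigma^2\le4^{-r}e^{24\lambda}\le2^{-r-1}.$$
Together with (10), this proves the lemma. ∎

*Proof of Theorem 1.* Choose an integer $\lambda=O(\log(n/\eta))$ such that $\lambda\ge\log(3n)$ and
$$\big(3+2n(D+2)t_0\big)e^{-\lambda}\le\eta,\qquad t_0=e\lambda/\Delta.\tag{11}$$
Set $r_c=(40\lambda)^{c+1}$ for $0\le c\le D$. Choose $\ell=O(\lambda^{D+2})$ large enough for Lemma 3, and for Lemma 4 with $r=r_D$.

For each $|t|\le t_0$ and each layer $U_c=\prod_ju_j$, define
$$p_j=\tfrac12\big(1-\operatorname{Re}\langle u_j\rangle_\phi\big)\in[0,1].$$

**Case 1: some layer at some time has $\sum_jp_j>2\lambda$.** Keep a subfamily of its gates with $2\lambda\le\sum_jp_j\le3\lambda$. Put
$$a_j=\tfrac14(2I+u_j+u_j^\dagger),\qquad c_j=1.$$
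Then $0\le a_j\le I$, $\langle I-a_j\rangle_\phi=p_j$, and $\sum_j\|(I-a_j)\psi\|\le e^{-\lambda}$. For any unit vector $\chi$ and $|z|=2$,
$$\|a_j(z)\chi\|^2\le1+8\langle I-a_j\rangle_\chi.$$
Hence (9) holds for both $\phi$ and $\psi$. By Lemma 4, the Hermitian operator $W=A^{(r_0)}$ agrees with $A(1)=\prod_ja_j$ on both vectors to error $e^{-\lambda}$.

Telescoping gives $\|A(1)\psi-\psi\|\le e^{-\lambda}$. Since $0\le A(1)\le I$, equation (7) and the last inequality in (10) give
$$\|A(1)\phi\|^2\le\langle A(1)\rangle_\phi\le\prod_j(1-p_j)+2^{-r_0}\le2e^{-2\lambda}.$$
Thus $\|W\psi-\psi\|\le2e^{-\lambda}$ and $\|W\phi\|\le3e^{-\lambda}$. So $W$ is an $\eta$-filter. It is $O(r_0\ell^D)$-body and has norm at most $(3n)^{r_0}$.

**Case 2: every layer at every time has $\sum_jp_j\le2\lambda$.** Apply Lemma 4 with $a_j=u_j$, $c_j=\langle u_j\rangle_\phi$ and $\chi=\phi$. The vector $(u_j-c_j)\phi$ is orthogonal to $\phi$. For $|z|=2$, therefore,
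$$\|a_j(z)\phi\|^2=1+3(1-|c_j|^2)\le1+12p_j.$$
So (9) holds. Truncating layer $c$ at order $r_c$ gives an operator $A_c$ with
$$\|(A_c-U_c)\phi\|\le2^{-r_c/2},\qquad\|A_c\|\le(3n)^{r_c}\le e^{\lambda r_c}.$$

These approximations are known to hold only on $\phi$. To combine them, define
$$B_{-1}=I,\qquad B_c=(U_cB_{c-1}U_c^\dagger)A_c.$$
Our choice of the $r_c$ ensures that $\|B_{c-1}\|\le e^{\lambda(r_0+\dots+r_{c-1})}\le e^{r_c/20}$. Hence
$$\|B_c\phi-U_cB_{c-1}\phi\|\le\|B_{c-1}\|\,\|(A_c-U_c)\phi\|\le e^{r_c/20}2^{-r_c/2}\le e^{-\lambda}.$$
Write $B(t)=B_D$. Summing these errors and using Lemma 3,
$$\|B(t)\phi-e^{itH}\phi\|\le(D+2)e^{-\lambda}.\tag{12}$$

Conjugation by one layer enlarges a support by a distance of $O(\ell)$. Thus $B(t)$ is a sum of operators, each supported on at most $2r_D$ sets of diameter $O(\ell)$. Its number of bodies is
$$O(r_D\ell^D)=O(\lambda^{D^2+3D+1}).$$
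It is continuous in $t$ and has norm at most $(3n)^{2r_D}$.

Now use (5) with $q=\lambda$ and $\omega=\Delta$. We have $g(H)=I+iH\,\mathbb E\int_0^\tau e^{itH}dt$. Define
$$W=I+iH\;\mathbb E\int_0^\tau B(t)\,dt.$$
Since $H\psi=0$, we have $W^\dagger\psi=\psi$ exactly. By (5), $\|g(H)\phi\|\le\sqrt Q+e^{-\lambda}$. Equations (11) and (12) then give
$$\|W\phi\|\le\sqrt Q+e^{-\lambda}+2nt_0(D+2)e^{-\lambda}\le\sqrt Q+\eta.$$
Multiplication by $H$ adds only a constant number of bodies, and $\|W\|\le1+2nt_0(3n)^{2r_D}$. Both cases therefore give the filter required in Sec. B.1. ∎

### B.3 Proof of Theorem 2

Let $H=\sum_iw_ih_i$ and $H'=\sum_jw'_jh'_j$ be the Hamiltonians of $\psi$ and $\phi$, with supports $X_i$ and $X'_j$. Note that $0\le H\le nI$. Write
$$\mu_m=\langle\phi|H^m|\phi\rangle,\qquad\nu=\kappa^2/\Delta.$$

**Lemma 5** (Energy fluctuations). *For every integer $m\ge1$,*
$$\mu_2-\mu_1^2\le9\nu\mu_1,\qquad\mu_m\le(\mu_1+72\nu m^2)^m.$$

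*Proof.* The gap of $H'$, applied to the vector $H^m\phi$, gives
$$\Delta(\mu_{2m}-\mu_m^2)\le\sum_jw'_j\big\|(h'_j)^{1/2}H^m\phi\big\|^2.\tag{13}$$
Let $V_j$ be the sum of the terms $w_ih_i$ whose supports meet $X'_j$. Define
$$Z_{j,0}=I,\qquad Z_{j,r+1}=[H,Z_{j,r}]-V_jZ_{j,r}.$$
Then $(H-V_j)Z_{j,r}=Z_{j,r+1}+Z_{j,r}H$, so induction gives
$$(H-V_j)^m=\sum_{r=0}^m\binom mrZ_{j,r}H^{m-r}.$$
The operator $(h'_j)^{1/2}$ commutes with $H-V_j$ and annihilates $\phi$. Consequently,
$$\big\|(h'_j)^{1/2}H^m\phi\big\|\le\sum_{r=1}^m\binom mr\|Z_{j,r}H^{m-r}\phi\|.\tag{14}$$

We claim that for every vector $v$ and every $r\ge1$,
$$\sum_jw'_j\|Z_{j,r}v\|^2\le(3\kappa)^{2r}(r!)^2\langle v|H|v\rangle.\tag{15}$$
Expand $Z_{j,r}=\sum_{\mathbf i}w_{\mathbf i}Y_{j,\mathbf i}$, where $\mathbf i=(i_1,\dots,i_r)$ and $w_{\mathbf i}=\prod_sw_{i_s}$. The sum runs over sequences in which each $X_{i_s}$ meets $X'_j$ or the support of an earlier term. Each $Y_{j,\mathbf i}$ is a signed sum of at most $2^r$ products of $h_{i_1},\dots,h_{i_r}$ in some order. Bounding each product by the action of its rightmost factor, and using $h_i^2\le h_i$, we get
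$$\|Y_{j,\mathbf i}v\|^2\le4^r\sum_{s=1}^r\langle v|h_{i_s}|v\rangle.$$

There are $r!$ trees on $\{0,\dots,r\}$ in which each $s\ge1$ has a parent smaller than $s$. Place $X'_j$ at vertex $0$ and $X_{i_s}$ at vertex $s$. For every contributing sequence, at least one of these trees has overlapping supports along all its edges.

In either Hamiltonian, the terms meeting a given support have total weight at most $\kappa$. For a fixed tree, sum over labels from the leaves towards vertex $0$, or towards vertex $s$. This gives, respectively,
$$\sum_{\mathbf i}w_{\mathbf i}\le r!\kappa^r,\qquad\sum_{j,\mathbf i}w'_jw_{\mathbf i}\langle v|h_{i_s}|v\rangle\le r!\kappa^r\langle v|H|v\rangle.$$
By Cauchy–Schwarz, the left side of (15) is at most $r4^r(r!\kappa^r)^2\langle v|H|v\rangle$. Since $r4^r\le9^r$, the claim follows.

Combining (13)–(15) with Minkowski's inequality and $\binom mr r!\le m^r$ yields
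$$\sqrt{\mu_{2m}-\mu_m^2}\le\Delta^{-1/2}\sum_{r=1}^m(3\kappa m)^r\sqrt{\mu_{2m-2r+1}}.\tag{16}$$
The case $m=1$ is the variance bound.

For the higher moments, put $x_m=\mu_m^{1/m}$, which is nondecreasing in $m$. Suppose $x=x_{2m}\ge72\nu m^2$. Then $3\kappa m/x\le1/2$, and the right side of (16) is at most $6\sqrt\nu\,m\,x^{m-1/2}$. Therefore
$$x_m\ge x\Big(1-\frac{36\nu m^2}x\Big)^{1/(2m)}\ge x-36\nu m,$$
where we used $1-u\ge e^{-2u}$ for $0\le u\le1/2$. In all cases, then,
$$x_{2m}\le\max\{72\nu m^2,\ x_m+36\nu m\}.$$
Induction gives $x_m\le\mu_1+18\nu m^2$ when $m$ is a power of two. Monotonicity gives the stated bound for every $m$. ∎

*Proof of Theorem 2.* If $\mu_1\ge9\nu/\eta^2$, take $W=I-H/\mu_1$. This Hermitian operator fixes $\psi$ and has norm at most $n$. By Lemma 5, $\|W\phi\|^2\le9\nu/\mu_1\le\eta^2$, so it is an $\eta$-filter.

Suppose now that $\mu_1<9\nu/\eta^2$, and put $\beta=1/(24\sqrt\nu)$. Lemma 5 gives $\mu_m\le(2\mu_1)^m+(144\nu m^2)^m$. Since $(2m)!\ge(2m/e)^{2m}$,
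$$\langle\cosh(\beta\sqrt H)\rangle_\phi\le\cosh\big(\beta\sqrt{2\mu_1}\big)+\sum_{m\ge1}(e/4)^{2m}\le e^{2/\eta}.$$
For real $y$ and $|\operatorname{Im}t|\le\beta/2$, we have $|\cos(ty)|^2\le\cosh(\beta y)$. Hence
$$\|\cos(t\sqrt H)\phi\|\le e^{1/\eta}\qquad\text{for }|\operatorname{Im}t|\le\beta/2.\tag{17}$$

The map $t(z)=\frac\beta\pi\log\frac{1+z}{1-z}$ sends the unit disc into this strip, with $t(0)=0$. Expand
$$\cos\big(t(z)\sqrt H\big)=\sum_{j\ge0}z^jp_j(H).$$
Each $p_j$ is a real polynomial of degree at most $j/2$. Moreover, $p_0=1$ and $p_j(0)=0$ for $j\ge1$. Cauchy's estimate and (17) give $\|p_j(H)\phi\|\le e^{1/\eta}$.

Use (5) with $\omega=\sqrt\Delta$ and $q=\lceil\log(2/\eta)\rceil$. The preimage of $\tau$ is $z_\tau=\tanh(\pi\tau/(2\beta))$, and it satisfies
$$|z_\tau|\le1-\theta,\qquad\theta=\exp(-24\pi e\kappa q/\Delta).$$
Define
$$W=\sum_{j=0}^d\mathbb E[z_\tau^j]\,p_j(H),\qquad d=\Big\lceil\frac1\theta\Big(\frac1\eta+\log\frac2{\theta\eta}\Big)\Big\rceil.$$
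Then $W$ is Hermitian, $W\psi=\psi$, and
$$\|W\phi-g(\sqrt H)\phi\|\le e^{1/\eta}\,\frac{(1-\theta)^d}{\theta}\le\frac\eta2.$$
By (5), $\|g(\sqrt H)\phi\|\le\sqrt Q+\eta/2$. So $W$ is an $\eta$-filter, and its number of bodies is at most $\kappa d=(1/\eta)^{O(\kappa/\Delta)}$.

Finally, on $|z|=1/(2n)$ we have $|t(z)|\,\|\sqrt H\|\le1$. Cauchy's estimate in operator norm gives $\|p_j(H)\|\le2(2n)^j$, so $\|W\|\le n^{O(d)}$. This is the filter required in Sec. B.1. ∎

### B.4 Proof of Theorem 3

Consider a Pauli string of weight $w\le2k$. In each measurement round, record $3^w$ times the product of its outcomes if all its bases match, and record zero otherwise. This estimator is unbiased and bounded by $9^k$ [4]. Hoeffding's inequality and a union bound show that step 2 succeeds with the stated number of copies. The remaining work is one matrix inversion.

On this event, each entry of $\widehat G-G$ has modulus at most $\gamma/s$, so $\|\widehat G-G\|\le\gamma$. The matrix $G$ is positive semidefinite, because for any $v$,
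$$v^\dagger Gv=\|W\phi\|^2+\|(v_*I-W)^\dagger\psi\|^2.$$
Thus $K=\widehat G+2\gamma I$ is positive definite and $G\preceq K\preceq G+3\gamma I$. Cauchy–Schwarz gives
$$\frac1{(K^{-1})_{**}}=\min_{v_*=1}v^\dagger Kv.$$
It follows that $\widehat Q\ge Q_k\ge Q$.

For the upper bound, insert the operator $W$ from Theorem 1 or 2. Its coefficients satisfy $\sum_P|v_P|^2=2^{-n}\operatorname{tr}W^\dagger W\le n^{2k}$. Hence
$$\widehat Q\le2J(W)+6\gamma(1+n^{2k})\le Q+2\epsilon.\qquad∎$$

### B.5 Proof of Theorem 4

Carry out step 2 of Algorithm 1 for each state, with failure probability $\delta/(N+M)$. If all these steps succeed, every kernel estimate lies in $[0,1]$ and has error at most $\epsilon'=\zeta/(3T^2)$. Run (4) with these estimates, and mark the resulting quantities by hats.

The exact kernel matrix satisfies $0\preceq\mathcal Q/N\preceq I$, so $\|\alpha^t\|_2\le t/\sqrt N$. Also $\|\widehat{\mathcal Q}-\mathcal Q\|\le N\epsilon'$. Subtracting the two recursions gives
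$$\|\widehat\alpha^{t+1}-\alpha^{t+1}\|_2\le(1+\epsilon')\|\widehat\alpha^t-\alpha^t\|_2+\frac{\epsilon't}{\sqrt N}.$$
Since $\epsilon'T\le1$, we obtain $\|\widehat\alpha^t-\alpha^t\|_2\le2\epsilon'T^2/\sqrt N$ for $t\le T$. Therefore
$$|\widehat h^t(\boldsymbol x)-h^t(\boldsymbol x)|\le\sqrt N\|\widehat\alpha^t-\alpha^t\|_2+\epsilon'\sqrt N\|\alpha^t\|_2\le3\epsilon'T^2=\zeta.\qquad∎$$
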